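# A Square-Root Law for Online Composite Mirror Descent with Sparse and Low-Rank Targets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Composite mirror descent, Online learning, Sample complexity, Nuclear norm, Lower bounds

## Abstract

Online composite mirror descent can exploit sparsity in two ways, through a $p$-norm mirror map and through an $\ell_1$-regularizer. The known error bounds credit only the mirror map. For $d$ dense features they require about $d^{2(p-1)/p}$ examples, with or without the regularizer. We determine what the regularizer contributes. For inputs with a bounded second moment matrix, the last iterate learns from $d^{(p-1)/p}$ examples, up to logarithmic factors. For every $1<p\le 2$, this exponent is optimal among constant and polynomially decaying step sizes. For $d\times d$ matrices with the nuclear norm, the exponent is $1+(p-1)/p$. In particular, proximal stochastic gradient descent learns a low-rank matrix from about $d^{3/2}$ measurements rather than $d^2$, and no step size rule based on past examples does better. The upper bounds come from an auxiliary mirror descent whose noise has been filtered out.

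## 1 Introduction

An online learning algorithm has two standard means of exploiting a sparse target. It can take gradient steps in a non-Euclidean geometry, or it can shrink its iterates with a regularizer. **Composite mirror descent** (Duchi et al., 2010) does both. This paper separates the two effects.

We treat sparse vectors and low-rank matrices together. Let $\mathcal W=\mathbb R^{d\times d}$ with $\langle w,x\rangle=\operatorname{tr}(w^\top x)$, and let $\|w\|_p$ be the $\ell_p$-norm of the singular values of $w$. Thus $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the nuclear, Frobenius and spectral norms. The matrix units are denoted by $E_{ij}$. Throughout,
$$1<p\le2,\qquad m=\frac p{p-1},\qquad \Psi(w)=\tfrac12\|w\|_p^2 .$$
The mirror map $\Psi$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ (Ball et al., 1994). Hence $\nabla\Psi^*=(\nabla\Psi)^{-1}$ is $(m-1)$-Lipschitz from $\|\cdot\|_m$ to $\|\cdot\|_p$.

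Let $(x_t,y_t)$ be independent examples with law $\rho$, and let $\phi(y,\cdot)\ge0$ be a convex loss with left derivative $\phi'_-$. Starting from $w_1=0$, the **online composite mirror descent** algorithm is
$$w_{t+1}=\arg\min_w\ \eta_t\langle w,g_t\rangle+\eta_t\lambda\|w\|_1+D_\Psi(w,w_t),\qquad g_t=\phi'_-(y_t,\langle w_t,x_t\rangle)x_t, \tag{1.1}$$
where $D_\Psi$ is the Bregman distance. For a singular value decomposition $v=\sum_i\sigma_i\mathbf a_i\mathbf c_i^\top$, soft thresholding and the inverse mirror map are
$$S_\tau(v)=\sum_i(\sigma_i-\tau)_+\mathbf a_i\mathbf c_i^\top,\qquad \nabla\Psi^*(v)=\|v\|_m^{2-m}\sum_i\sigma_i^{m-1}\mathbf a_i\mathbf c_i^\top. \tag{1.2}$$
The optimality condition of (1.1) gives $w_t=\nabla\Psi^*(v_t)$, where $v_1=0$ and
$$v_{t+1}=S_{\eta_t\lambda}(v_t-\eta_tg_t)=v_t-\eta_t(g_t+\lambda s_t),\qquad\|s_t\|_\infty\le1. \tag{1.3}$$

**Example 1.** Identify $\mathbb R^d$ with the diagonal matrices. Diagonal inputs produce diagonal iterates, and (1.1) is then the algorithm SMIDAS of Shalev-Shwartz & Tewari (2011).

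**Example 2.** For $p=2$, (1.1) is proximal stochastic gradient descent with the nuclear norm. Its diagonal case goes back to Duchi & Singer (2009) and Langford et al. (2009).

Let $\mathcal E(w)=\mathbb E\,\phi(y,\langle w,x\rangle)$ be the risk, assumed finite and minimized at some $w^*$. Lei & Zhou (2017) bounded the excess risk of the last iterate by $O(T^{-1/2}\log T)+\lambda\|w^*\|_1$. By their Remark 1, the hidden constant scales with $\sup\|x\|_m^2$, which is $d^{2/m}$ for dense vectors. In this bound the mirror map alone controls the dimension, and the regularizer only adds a bias. This leads to our question.

*For a given mirror map, how many examples does the regularizer save?*

**Assumption 1.** For some $b\in[1,d]$, we have $\|x\|_\infty\le b$ almost surely, and
$$\mathbb E[xx^\top]\preceq bI,\qquad\mathbb E[x^\top x]\preceq bI,\qquad\mathbb E\langle w,x\rangle^2\le\|w\|_2^2\quad\forall w\in\mathcal W.$$

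We write $\mathcal P(d,b)$ for the class of measures satisfying Assumption 1 with $\|w^*\|_1\le1$.

**Example 3.** Vectors in $[-1,1]^d$ whose second moment matrix has norm at most 1 satisfy Assumption 1 with $b=1$. Two matrix models satisfy it with $b=d$. In matrix sensing, $x$ has independent centered entries in $[-1,1]$. In matrix completion, $x=dE_{ij}$ with $(i,j)$ uniform.

**Assumption 2.** We have $|\phi'_-(y,0)|\le1$ and, for some $q\in[0,1]$ and $L_q\ge0$,
$$|\phi'_-(y,a)-\phi'_-(y,\tilde a)|\le L_q|a-\tilde a|^q\qquad\forall y,a,\tilde a.$$

We first state the answer for vectors.

**Theorem 1.** *Consider the measures in $\mathcal P(d,1)$ with diagonal inputs.*

*(a) Let $|\phi'_-|\le1$ and $\epsilon,\delta\in(0,1)$. Take $\lambda=\epsilon$ and $\eta_t=1/(\epsilon T)$. If*
$$T\ge C_p\,d^{\frac{p-1}p}\epsilon^{-3}\log^5(4dT/\delta),$$
*then $\mathcal E(w_{T+1})-\mathcal E(w^*)\le60\epsilon$ with probability at least $1-\delta$.*

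*(b) Let $\phi(y,a)=|y-a|$ and $0\le\theta<1$. There is $c=c(p,\theta)>0$ with the following property. If $T<c\,d^{\frac{p-1}p}$, then for every $\lambda\ge0$ and every $\eta_t=\eta_1t^{-\theta}$, one of these measures gives excess risk at least $1/64$ with probability at least $c$. For $\lambda=0$, this holds in the larger range $T<c\,d^{p-1}$.*

## 2 Main Results

The results of this section are proved in Section 4. We begin with the general error bound.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\eta_t=\eta>0$, $0<\lambda\le1$, $0<\delta<1$ and $G\ge1$. Put*
$$\ell=\log\frac{4dT}\delta,\qquad\tau=\frac{512\,G^2b\,\ell^{5/2}\eta}\lambda,\qquad\Delta=2(m-1)d^{1/m}\tau,$$
$$B=\frac{\Psi(w^*)+\tau\|w^*\|_1}{\eta T}+2\lambda\|w^*\|_1+L_q\Delta^{1+q}\ell,\qquad W=\|w^*\|_p+\sqrt{2(m-1)\eta TB}+\Delta .$$
*Suppose that, whenever $\|w\|_p\le W$, the variable $\Gamma=|\phi'_-(y,\langle w,x\rangle)|$ satisfies*
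$$\mathbb E\big[\Gamma\,\mathbf 1\{\Gamma>G\}\big]\le\frac{\delta\lambda}{16\,b\,\ell\,T}. \tag{2.1}$$
*Then $\mathcal E(w_{T+1})-\mathcal E(w^*)\le12B$ with probability at least $1-\delta$.*

Condition (2.1) is automatic for a $G$-Lipschitz loss. It also admits losses such as least squares when the inputs have light tails.

**Corollary 3.** *Let $\rho\in\mathcal P(d,b)$ and let Assumption 2 hold. Suppose that $|\phi'_-|\le1$, or that*
$$\mathbb P\big(|\langle w,x\rangle|>a\|w\|_2\big)\le2e^{-a^2/2}\qquad\forall w\in\mathcal W,\ a>0. \tag{2.2}$$
*Take $\lambda=\epsilon\in(0,1)$ and $\eta_t=1/(\epsilon T)$. There is $C=C(p,L_q)$ such that, if*
$$T\ge C\,b\,d^{1/m}\,\epsilon^{-2-\frac1{1+q}}\,\ell^5, \tag{2.3}$$
*then $\mathcal E(w_{T+1})-\mathcal E(w^*)\le60\epsilon$ with probability at least $1-\delta$.*

The factor $b\,d^{1/m}$ cannot be reduced.

**Theorem 4.** *Let $\phi(y,a)=|y-a|$, $0\le\theta<1$ and $0<\epsilon\le1/64$. There is $c=c(p,\theta)>0$ with the following property. Suppose that some $\lambda\ge0$ and $\eta_t=\eta_1t^{-\theta}$ give $\mathcal E(w_{T+1})-\mathcal E(w^*)<\epsilon$ with probability greater than $1-c$, for every $\rho\in\mathcal P(d,b)$. Then:*

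*(a) $T\ge c\,b\,d^{1/m}$;*

*(b) $T\ge c\,b\,d^{p-1}$ if $\lambda=0$;*

*(c) $T\ge c\min\{bd,\ b\sqrt d\,\epsilon^{-3}\}$ if $p=2$.*

*For $b=1$, the hypothesis is needed only for measures with diagonal inputs.*

Earlier analyses of (1.1) bound the regularized regret or risk by a second moment of the stochastic gradient in the dual norm. This applies to the regret bounds of Duchi et al. (2010) and to the last-iterate bounds of Lei & Zhou (2017), Liu & Zhou (2024) and Vaidyan et al. (2026). For $p=2$, Condat & Richtárik (2026) have found the exact worst case of the regularized objective gap under a variance bound. When $|\phi'_-|$ is of order one, these bounds become informative only after about $\mathbb E\|x\|_m^2$ examples. The table compares sample sizes at fixed accuracy, ignoring logarithms.

| Inputs | Earlier bounds | Corollary 3 |
|---|---|---|
| Random sign vectors | $d^{2/m}$ | $d^{1/m}$ |
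| Random sign matrices | $d^{1+2/m}$ | $d^{1+1/m}$ |
| Uniformly sampled entries | $d^2$ | $d^{1+1/m}$ |

No strong convexity, restricted eigenvalue or incoherence condition is used. The gain does rely on the last inequality of Assumption 1, which the earlier bounds do not require.

**Remark 1.** Corollary 3 cannot be obtained by showing that the regularized risk is small. Take $p=2$, sign vectors and the absolute loss. Then (1.3) gives $\|w_t\|_1+\|w_{t+1}\|_1\ge\eta(1-\lambda)d$. With our parameters, the penalty $\lambda\|w\|_1$ is therefore at least $(1-\epsilon)d/(2T)$ at one of any two consecutive iterates. For $T\ll d$, the algorithm predicts well while remaining far from minimizing its own objective.

### 2.1 Sparse vectors

Theorem 1 is the case $b=1$ of Corollary 3 and Theorem 4, since a 1-Lipschitz convex loss satisfies Assumption 2 with $q=0$ and $L_0=2$. Because $1/m<p-1$, the regularizer saves a power of $d$ for every $p$. It cannot replace the mirror map, since the sample size remains polynomial in $d$ for each fixed $p$.

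These statements concern the algorithm (1.1). Logarithmic dependence on $d$ is available by letting $p\to1$, or from the different algorithms of Agarwal et al. (2012) and Steinhardt et al. (2014). For $p=2$, Theorem 4(b) agrees with the known linear lower bound for rotation invariant methods (Ng, 2004).

### 2.2 Low-rank matrices

For $p=2$ and $b=d$, Corollary 3 gives the sample size $d^{3/2}$, up to logarithms. It covers matrix sensing with least squares and matrix completion with Lipschitz losses. This is the geometric mean of the number $d^2$ of parameters and the order $d$ that suffices statistically (Srebro & Shraibman, 2005). Here the lower bound extends to arbitrary step sizes.

**Theorem 5.** *Let $p=2$ and $\phi(y,a)=\frac12(y-a)^2$. Fix $\lambda\ge0$ and any rule choosing $\eta_t\ge0$ from the first $t-1$ examples. If $T\le c\,b\sqrt d$, where $c>0$ is an absolute constant, then some $\rho\in\mathcal P(d,b)$ satisfying (2.2) and $|y|\le1$ gives*
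$$\mathbb P\big(\mathcal E(w_{T+1})-\mathcal E(w^*)\ge c\big)\ge\tfrac12 .$$

For $p<2$, we do not know whether step sizes outside the polynomial family can lower the exponent. We also do not claim that Theorem 4(b) is sharp for $p<2$.

## 3 Ideas and Novelty in the Analysis

Lemmas 6 and 8 are stated under the hypotheses of Theorem 2. Let $\mathbb E_t$ denote expectation given the first $t-1$ examples. Set $\mathcal E'(w)=\mathbb E[\phi'_-(y,\langle w,x\rangle)x]\in\partial\mathcal E(w)$, and
$$\gamma=\frac1{4\ell},\qquad h=\frac{128G^2b\ell^2}\lambda,\qquad\alpha=\frac\lambda{16\ell h},\qquad A=L_q\Delta^{1+q}.$$
Note that $\tau=4\sqrt\ell\,\eta h$.

The first idea is to split the gradient noise into a telescoping part and a part much smaller than $\lambda$. Define
$$\hat g_t=g_t\mathbf 1\{|\phi'_-(y_t,\langle w_t,x_t\rangle)|\le G\},\qquad e_1=0,\qquad e_{t+1}=(1-\alpha)e_t+\hat g_t-\mathbb E_t\hat g_t .$$

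**Lemma 6.** *With probability at least $1-\delta$, we have $\|e_t\|_\infty\le h$ for all $t\le T+1$, and every $t\le T$ with $\|w_t\|_p\le W$ satisfies*
$$g_t=\hat g_t=\mathcal E'(w_t)+(e_{t+1}-e_t)+\beta_t,\qquad\|\beta_t\|_\infty\le\gamma\lambda/2 .$$

The second idea is to remove the telescoping part from $v_t$ and then threshold above its size:
$$u_t=v_t+\eta e_t,\qquad z_t=\nabla\Psi^*(S_\tau(u_t)).$$
Auxiliary sequences like $u_t$ are familiar from perturbed iterate analysis (Mania et al., 2017). The extra threshold makes the subgradient $s_t$ used by the algorithm almost a subgradient at $z_{t+1}$ as well. For matrices the singular vectors rotate, and we control this by an argument of the type of Davis & Kahan (1970).

**Lemma 7.** *Let $\mu,\tau>0$, $v=S_\mu(\tilde v)$ and $s=(\tilde v-v)/\mu$. If $\|u-v\|_\infty\le\kappa\tau$ and $z=\nabla\Psi^*(S_\tau(u))$, then*
$$\langle z,s\rangle\ge(1-2\kappa^2)\|z\|_1 .$$

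Lemmas 6 and 7 are proved in Appendix A. They show that $z_t$ is an inexact composite mirror descent for $\Psi_\tau=\Psi+\tau\|\cdot\|_1$, a mirror map of the kind used in the linearized Bregman iteration (Yin et al., 2008). By (1.2), $u_t\in\partial\Psi_\tau(z_t)$. Therefore
$$D_t(w):=\Psi_\tau(w)-\Psi_\tau(z_t)-\langle w-z_t,u_t\rangle\ge\frac{\|w-z_t\|_p^2}{2(m-1)}. \tag{3.1}$$
The resulting one-step bound contains no squared gradient norm.

**Lemma 8.** *On the event of Lemma 6, let $t\le T$ and $\|w_t\|_p\le W$. Then $\|z_{t+1}-w_j\|_p\le\Delta$ for $j\in\{t,t+1\}$, and*
$$\eta\big[(1-\gamma)J(z_{t+1})-(1+\gamma)J(w)-A\big]\le D_t(w)-D_{t+1}(w)\qquad\forall w\in\mathcal W, \tag{3.2}$$
*where $J(w)=\mathcal E(w)-\mathcal E(w^*)+\lambda\|w\|_1\ge0$.*

We pass from (3.2) to the last iterate by the suffix averages of Shamir & Zhang (2013). As in Lei & Zhou (2017), part of the one-step error is charged to the objective itself.

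The third idea concerns lower bounds. For $p=2$, it suffices that recent gradients cannot cancel, whatever their signs. The next lemma is proved in Appendix B.

**Lemma 9.** *There is an absolute $c_0>0$ with the following property. Let $z\in\mathbb R^M$ be fixed, and let $Z_1,\dots,Z_k$ be independent uniform sign vectors with $1\le k\le c_0M$. With probability at least $1/2$,*
$$\Big\|z+\sum_ia_iZ_i\Big\|_2\ge\tfrac12\sqrt M\,\|a\|_2\qquad\forall a\in\mathbb R^k.$$

For $p<2$ this gives only the exponent $(p-1)/2$, because the power $m-1$ in (1.2) suppresses small singular values. The true obstruction is the factor $\|v\|_m^{2-m}$. A single rare example on irrelevant coordinates can change this factor abruptly, which rescales the relevant coordinate before the algorithm can correct it.

## 4 Proving Main Results

Assumptions 1 and 2, Jensen's inequality and $\|\cdot\|_2\le\|\cdot\|_p$ give
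$$\mathcal E(\tilde w)\le\mathcal E(w)+\langle\tilde w-w,\mathcal E'(w)\rangle+L_q\|\tilde w-w\|_p^{1+q}. \tag{4.1}$$

*Proof of Lemma 8.* We have
$$\|S_\tau(u_{t+1})-v_{t+1}\|_\infty\le\tau+\eta h\le\tfrac54\tau,\qquad\|v_{t+1}-v_t\|_\infty\le\eta(Gb+\lambda)\le\tfrac14\tau .$$
The distance bounds follow from $\|\cdot\|_m\le d^{1/m}\|\cdot\|_\infty$ and the Lipschitz property of $\nabla\Psi^*$.

By (1.3) and Lemma 6, $u_t-u_{t+1}=\eta(\mathcal E'(w_t)+\beta_t+\lambda s_t)$. The definition of $D_t$ gives
$$D_t(w)-D_{t+1}(w)=D_t(z_{t+1})+\langle z_{t+1}-w,u_t-u_{t+1}\rangle\ge\eta\langle z_{t+1}-w,\mathcal E'(w_t)+\beta_t+\lambda s_t\rangle .$$
Convexity and (4.1) imply
$$\langle z_{t+1}-w,\mathcal E'(w_t)\rangle\ge\mathcal E(z_{t+1})-\mathcal E(w)-A .$$
Apply Lemma 7 to $u_{t+1}$ and $v_{t+1}$ with $\kappa=1/(4\sqrt\ell)$, so that $2\kappa^2=\gamma/2$. Together with $\|\beta_t\|_\infty\le\gamma\lambda/2$, it yields
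$$\langle z_{t+1}-w,\beta_t+\lambda s_t\rangle\ge(1-\gamma)\lambda\|z_{t+1}\|_1-(1+\gamma)\lambda\|w\|_1 .$$
Adding these bounds and using $\mathcal E\ge\mathcal E(w^*)$ proves (3.2). □

*Proof of Theorem 2.* We work on the event of Lemma 6.

**Step 1: The iterates stay bounded.** Suppose $t\le T$ and $\|w_j\|_p\le W$ for all $j\le t$, which is true for $t=1$. Sum (3.2) with $w=w^*$. Since $D_1(w^*)=\Psi(w^*)+\tau\|w^*\|_1$, we obtain
$$D_{t+1}(w^*)+(1-\gamma)\eta\sum_{j=1}^tJ(z_{j+1})\le\eta TB. \tag{4.2}$$
By (3.1) and Lemma 8, $\|w_{t+1}\|_p\le W$. By induction, (3.2) and (4.2) hold for all $t\le T$.

**Step 2: The last auxiliary iterate.** Let $M_k$ be the mean of $J(z_{T+2-k}),\dots,J(z_{T+1})$. Then (4.2) gives $M_T\le\frac43B$. For $1\le k<T$, put $j=T+1-k$ and sum (3.2) over $j\le t\le T$ with $w=z_j$. As $D_j(z_j)=0$, we get $(1-\gamma)M_k\le(1+\gamma)J(z_j)+A$. Hence $J(z_j)\ge(1-2\gamma)M_k-A$. Substituting this into $(k+1)M_{k+1}=kM_k+J(z_j)$ gives
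$$\Big(1-\frac{2\gamma}{k+1}\Big)M_k\le M_{k+1}+\frac A{k+1}.$$
The product of the factors on the left, over $k<T$, is at least $1-2\gamma\log T\ge\frac12$. Therefore
$$J(z_{T+1})=M_1\le2(M_T+A\log T)\le5B .$$

**Step 3: The true iterate.** Put $z=z_{T+1}$ and $r=w_{T+1}-z$, so that $\|r\|_p\le\Delta$. Apply (4.1) at $z$ to both $z+r$ and $z-r$, and add:
$$\mathcal E(w_{T+1})+\mathcal E(w^*)\le\mathcal E(z+r)+\mathcal E(z-r)\le2\mathcal E(z)+2A .$$
Thus $\mathcal E(w_{T+1})-\mathcal E(w^*)\le2J(z)+2A\le12B$. □

*Proof of Corollary 3.* Let $W_0=2+\sqrt{10(m-1)}$. If $|\phi'_-|\le1$, take $G=1$. Otherwise use $\Gamma\le1+L_q+L_q|\langle w,x\rangle|$ and (2.2). For $\|w\|_p\le W_0$, they bound the left side of (2.1) by $Ke^{-G^2/K}$, where $K=K(p,L_q)$. Condition (2.3) implies $b\ell/\epsilon\le T$, so the right side of (2.1) is at least $e^{-2\ell}$. In both cases, (2.1) holds on this ball for some $G\ge1$ with $G^2\le K'(p,L_q)\,\ell$.

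For $C$ large, (2.3) now gives $\tau\le\Delta\le1$ and $L_q\Delta^{1+q}\ell\le\epsilon$. Hence $B\le5\epsilon$ and $W\le W_0$, and Theorem 2 applies. □

*Proof of Theorem 4.* In this proof, $c$ and $C$ depend only on $p$ and $\theta$ and may change between lines. Call a run *successful* if its excess risk is below $\epsilon$. We take the failure probability in the hypothesis to be below $(1-\theta)/256$.

We may assume $d\ge2$. Since the classes grow with $b$, we may also assume that $b\le d-1$ is an integer. Put $n=b\lfloor(d-1)/b\rfloor\ge d/4$. If $T>c_0nb$, all three claims hold, so assume $T\le c_0nb$. With $\eta=\eta_T$, we have $\sum_{t\le T}\eta_t\le T\eta/(1-\theta)$, and $\eta\le\eta_t\le2\eta$ for $T/2\le t\le T$.

Each input below is either a multiple of $E_{11}$ or is supported on the block with indices $2,\dots,n+1$. The target is always $w^*=E_{11}$, with zero risk. For $b=1$ all inputs are diagonal. The maps (1.2) preserve block diagonal structure. Write $\bar v,\bar w$ for the $(1,1)$ entries of $v=v_{T+1}$ and $w=w_{T+1}$, and use a prime for the $n\times n$ block. If $\bar w>0$, then
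$$\bar w=\bar v^{\,m-1}\|v\|_m^{2-m},\qquad 0<\bar v\le C\eta T. \tag{4.3}$$

**Step 1: Weak signals.** Let $\rho$ be the point mass at $(\epsilon E_{11},\epsilon)$. If $\lambda\ge\epsilon$, the iterates remain zero and the excess risk is $\epsilon$. Hence $\lambda<\epsilon$. For the point mass at $(2\epsilon E_{11},2\epsilon)$, success requires $\frac12<\bar w\le2\epsilon\sum_t\eta_t$. Thus
$$\lambda<\epsilon\le\tfrac1{64},\qquad\eta T\ge c/\epsilon. \tag{4.4}$$

**Step 2: Dense noise.** Let $(x,y)$ be $(E_{11},1)$ or $(Z,0)$ with equal probability. Here $Z$ consists of $n/b$ diagonal blocks of size $b\times b$, filled with independent signs. This measure lies in $\mathcal P(d,b)$. By Khintchine's inequality, the risk of the iterate is at least $\frac12|\bar w-1|+\frac14\|w'\|_2$. Success therefore implies $|\bar w-1|\le\frac12$ and $\|w'\|_2\le4\epsilon\le1$.

Let $k=\min\{\lceil T/2\rceil,\lfloor b/(16\lambda)^2\rfloor\}\ge1$. With probability at least $1/2$, at least half of the last $k$ examples are of the second type. Each of these adds $\pm\eta_tZ_t$ to $v'_t$, while each thresholding moves $v'_t$ by at most $2\eta\lambda\sqrt n$ in Frobenius norm. Condition on the earlier examples and on the types, and apply Lemma 9 with $M=nb$. With probability at least $1/4$,
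$$\nu:=\frac{\|v'\|_2}{\sqrt n}\ge\eta\Big(\sqrt{bk/8}-2\lambda k\Big)\ge\frac\eta5\sqrt{bk}. \tag{4.5}$$
Fix a successful run satisfying (4.5). By (1.2) and the power mean inequality,
$$2\ge\frac{\|w'\|_2}{\bar w}\ge\sqrt n\,\Big(\frac\nu{\bar v}\Big)^{m-1}.$$
Put $H=n^{(p-1)/2}=n^{1/(2m-2)}$. Then (4.3) and (4.5) give $T\ge cH\sqrt{bk}$.

If $k=\lceil T/2\rceil$, it follows that $T\ge cbH^2=cbn^{p-1}$, which implies all the claims. This case always occurs when $\lambda=0$, so (b) is proved.

From now on $k=\lfloor b/(16\lambda)^2\rfloor<\lceil T/2\rceil$. We also have
$$n^{1/m}\nu\le\|v\|_m=\|w\|_p\le\bar w+n^{1/2-1/m}\|w'\|_2\le3n^{1/2-1/m}.$$
Writing $Y=\eta b/\lambda$, we conclude that
$$T\ge cHb/\lambda,\qquad Y\le C\nu\le Cn^{1/2-2/m}. \tag{4.6}$$
If $p=2$, then $\sqrt n\,\nu=\|w'\|_2\le4\epsilon$, so $\eta b\sqrt n\le C\epsilon\lambda$. With (4.4), this gives $T\ge cb\sqrt n\,\epsilon^{-3}$. This proves (c), and (a) for $p=2$.

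**Step 3: Rare noise, for $p<2$.** Let $\Pi$ be the cyclic shift on $\mathbb R^n$. Let $O=\operatorname{diag}(\zeta)\Pi^i$, with independent signs $\zeta$ and an independent uniform $i\in\{0,\dots,b-1\}$. Then $O$ is orthogonal and $\mathbb E\langle w,O\rangle^2\le\|w\|_2^2/b$. Set $\pi=(1-\theta)\lambda/(8b)$. Let $(x,y)$ be $(E_{11},1)$ with probability $1-\pi$, and a *burst* $(bO,0)$ with probability $\pi$. This measure lies in $\mathcal P(d,b)$, and success again implies $|\bar w-1|\le\frac12$.

Put $j=\lfloor b/(4\lambda)\rfloor\le k$ and $t_0=T+1-j$. We claim that $\mathbb P(v'_{t_0}=0)\ge\frac12$. If $I_t$ indicates a burst at time $t$, then
$$\|v'_{t+1}\|_\infty\le\big(\|v'_t\|_\infty+\eta_t(bI_t-\lambda)\big)_+ .$$
So $v'_{t_0}\ne0$ requires $\sum_{s\le t<t_0}\eta_t(bI_t-\lambda)>0$ for some $s$.

- If $s\ge t_0/2$, the mean of $I_s,\dots,I_{t_0-1}$ exceeds $\lambda/(2b)$. By the maximal inequality for averages of i.i.d. nonnegative variables, such an $s$ exists with probability at most $2b\pi/\lambda\le\frac14$.
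- If $s<t_0/2$, then $b\sum_{t<t_0}\eta_tI_t>\lambda\eta_{t_0}t_0/2$. By Markov's inequality, this has probability at most $2b\pi/((1-\theta)\lambda)=\frac14$.

This proves the claim.

We have $(1-\theta)/64\le\pi j\le1/32$. Hence the events "no burst" and "exactly one burst" in the last $j$ steps each have probability at least $(1-\theta)/128$. Since failure has probability below $(1-\theta)/256$, some history with $v'_{t_0}=0$ has a successful continuation of each kind.

Without a burst, $v'=0$, so $\bar v=\bar w\le\frac32$. Each step changes the $(1,1)$ entry of $v_t$ by at most $2\eta_t\le4\eta$. The continuation with one burst therefore has $\bar v\le\frac32+8\eta j\le\frac32+2Y$. In that continuation, all $n$ singular values of $v'$ are at least $\eta b-2\eta\lambda j\ge\eta b/2$. Its success and (4.3) imply
$$\big(\eta b\,n^{1/m}\big)^{m-2}\le C\max(1,Y)^{m-1}. \tag{4.7}$$
If $Y\le1$, then $\eta bn^{1/m}\le C$ because $m>2$, and (4.4) gives (a). If $Y>1$, substitute $\eta b=\lambda Y$ into (4.7) and use (4.6):
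$$\lambda^{m-2}n^{1-2/m}\le CY\le Cn^{1/2-2/m}.$$
Thus $1/\lambda\ge cn^{1/(2m-4)}\ge cH$. By (4.6), $T\ge cbH^2\ge cbn^{1/m}$, which again gives (a). □

For Theorem 5 we may take $b$ to be an integer. Put $n=b\lfloor d/b\rfloor\ge d/2$ and $M=nb$. Let $x$ have $n/b$ diagonal blocks of size $b\times b$, starting at the top left corner. Its $M$ entries in these blocks are independent and uniform on $[-1,-\frac12]\cup[\frac12,1]$. Set $y=\langle E_{11},x\rangle$. This measure $\rho_0$ lies in $\mathcal P(d,b)$ and satisfies (2.2) by Hoeffding's inequality. For $Q\ge8$, define
$$N_t=\|w_t-E_{11}\|_2,\qquad k_t=\eta_t\sqrt M\,N_t,\qquad U_t=\frac{k_t^2}{N_t^2+Q},\qquad V_t=\Big(\frac Q{N_t^2+Q}\Big)^{1/4}.$$
The excess risk of $w_t$ is $\frac7{24}N_t^2$. The following lemma is proved in Appendix C.

**Lemma 10.** *There are absolute constants $c_1,C_1,\lambda_1>0$ such that, under $\rho_0$ with $\lambda\le\lambda_1$, $M\ge256$ and $N_t\ge\frac12$,*
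$$\mathbb E_tV_{t+1}\le V_t\big(1-c_1\min(U_t,1)\big)+\varepsilon_0,\qquad\varepsilon_0=\frac1{bQ}+\frac{72}M, \tag{4.8}$$
$$\mathbb E_tV_{t+1}\le C_1\big(\lambda+U_t^{-1/4}\big)V_t\qquad\text{if }U_t\ge1. \tag{4.9}$$

*Proof of Theorem 5.* Fix absolute constants $0<\lambda_0\le\min(\lambda_1,\frac12)$ and $L\ge1$ with $(C_1+1)(\lambda_0+L^{-1/4})\le\frac1{10}$. If $\lambda\ge\lambda_0$, take the point mass at $(E_{11},\lambda_0)$. The iterates remain zero, and the excess risk is $\lambda_0^2/2$.

Otherwise take $\rho_0$ and $Q=8+100T/b$. For small $c$, the inequalities $1\le T\le cb\sqrt d$ imply $M\ge256$ and $T\varepsilon_0\le\frac1{50}$. Let $\sigma$ be the first time with $N_t<\frac12$. Let $\sigma_1$ be the first $t\le T$ with $N_t^2\ge LQ$ or $U_t\ge L$, and set $\sigma_1=T+1$ if there is none. It suffices to show that $\mathbb P(\sigma\le T+1)\le\frac12$.

On $\{\sigma_1<\sigma,\ \sigma_1\le T\}$, Lemma 10 gives $\mathbb E_{\sigma_1}V_{\sigma_1+1}\le\frac1{10}+\varepsilon_0$. By (4.8), $V_{t\wedge\sigma}-\varepsilon_0t$ is a supermartingale. Also $V_\sigma\ge\frac12$. Optional stopping gives
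$$\mathbb P(\sigma_1<\sigma\le T+1)\le2\big(\tfrac1{10}+\tfrac1{50}\big)<\tfrac14 .$$

For $t<\sigma\wedge\sigma_1$, the product $V_t\min(U_t,1)$ is at least an absolute constant times $k_t^2/Q$. Summing (4.8) therefore gives $\mathbb E\sum_{t<\sigma\wedge\sigma_1}k_t^2\le CQ$. At such a step, the expected absolute change of the $(1,1)$ entry of $w_t$ is at most $\eta_t(N_t+\lambda)\le2k_t/\sqrt M$. This entry must move by at least $\frac12$ by time $\sigma$. The Markov and Cauchy–Schwarz inequalities give
$$\mathbb P(\sigma\le\sigma_1)\le C\sqrt{\frac{TQ}M}=C\Big(\frac{8T}{nb}+\frac{100T^2}{nb^2}\Big)^{1/2},$$
which is at most $\frac14$ for small $c$. □

## Appendix

### A Proofs of Lemmas 6 and 7

We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). Consider a sum of $d\times d$ martingale differences of spectral norm at most $R$, whose predictable row and column variations have spectral norm at most $\Sigma$. With probability at least $1-2de^{-\ell}$, the sum has spectral norm at most $\sqrt{2\Sigma\ell}+\frac23R\ell$.

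*Proof of Lemma 6.* Put $\xi_t=\hat g_t-\mathbb E_t\hat g_t$, so that $e_{t+1}=\sum_{j\le t}(1-\alpha)^{t-j}\xi_j$. By Assumption 1, $\|\xi_j\|_\infty\le2Gb$, and both $\mathbb E_j\xi_j\xi_j^\top$ and $\mathbb E_j\xi_j^\top\xi_j$ are at most $G^2bI$. For each fixed $t$ we may therefore take $R=2Gb$ and $\Sigma=G^2b/\alpha$. Then $\sqrt{2\Sigma\ell}=h/2$ and $\frac23R\ell\le h/2$. A union bound gives $\max_{t\le T+1}\|e_t\|_\infty\le h$ with probability at least $1-\delta/2$.

If $\|w_t\|_p\le W$, then (2.1) bounds the conditional probability of $g_t\ne\hat g_t$ by $\delta/(2T)$. It also gives $\|\mathbb E_t\hat g_t-\mathcal E'(w_t)\|_\infty\le\lambda/(16\ell)$. Since $\xi_t=e_{t+1}-e_t+\alpha e_t$, the decomposition holds with
$$\beta_t=\mathbb E_t\hat g_t-\mathcal E'(w_t)+\alpha e_t,\qquad\|\beta_t\|_\infty\le\frac\lambda{16\ell}+\alpha h=\frac{\gamma\lambda}2 .$$
A second union bound finishes the proof. □

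*Proof of Lemma 7.* By (1.2), $z$ is a nonnegative combination of matrices $\mathbf a\mathbf c^\top$, where $(\mathbf a,\mathbf c)$ is a singular pair of $u$ with singular value $\sigma>\tau$. The coefficients sum to $\|z\|_1$. It suffices to prove $\mathbf a^\top s\,\mathbf c\ge1-2\kappa^2$ for each such pair.

Write $\mathcal H(u)=\begin{pmatrix}0&u\\u^\top&0\end{pmatrix}$ and $f=(\mathbf a,\mathbf c)/\sqrt2$, so that $\mathcal H(u)f=\sigma f$. Let $P$ project onto the eigenspaces of $\mathcal H(v)$ with nonpositive eigenvalues. Then
$$\sigma\|Pf\|_2\le\|(\sigma I-\mathcal H(v))f\|_2=\|\mathcal H(u-v)f\|_2\le\kappa\tau ,$$
so $\|Pf\|_2\le\kappa$. Both $\mathcal H(v)$ and $\mathcal H(s)$ are functions of $\mathcal H(\tilde v)$. The eigenvalues of $\mathcal H(s)$ lie in $[-1,1]$ and equal 1 wherever $\mathcal H(v)$ is positive. Hence $\mathcal H(s)\succeq I-2P$, and $\mathbf a^\top s\,\mathbf c=f^\top\mathcal H(s)f\ge1-2\kappa^2$. □

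### B Proof of Lemma 9

Let $\mathbf Z$ have columns $Z_1,\dots,Z_k$. Its least singular value is at least $\sqrt M-C(\sqrt k+r)$ with probability at least $1-2e^{-r^2}$ (Vershynin, 2018, Theorem 4.6.1). For small $c_0$, its square is thus at least $M/2$ with probability at least $3/4$.

Let $f$ be a unit vector whose span contains $z$. Since $\mathbb E\|\mathbf Z^\top f\|_2^2=k$, we have $\|\mathbf Z^\top f\|_2^2\le4k\le M/4$ with probability at least $3/4$. On both events, projecting onto $f^\perp$ gives
$$\|z+\mathbf Za\|_2^2\ge\|\mathbf Za\|_2^2-\langle f,\mathbf Za\rangle^2\ge\tfrac14M\|a\|_2^2 .\qquad\square$$

### C Proof of Lemma 10

We drop the index $t$ and mark time $t+1$ by a plus sign. Put $\omega=\langle w-E_{11},x\rangle/N$, so that $\mathbb E_t\omega^2\le1$. A linear combination of independent variables with densities at most 1, whose coefficients form a unit vector, has density at most $\sqrt2$ (Rudelson & Vershynin, 2015, Theorem 1.2). This applies to $\omega$.

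Let $\tilde N=\|w-\eta g-E_{11}\|_2$. Since $M/4\le\|x\|_2^2\le M$ and $\|s\|_2\le\sqrt n$,
$$\tilde N^2\ge N^2+N^2\omega^2\big(\tfrac14\eta^2M-2\eta\big),\qquad\tilde N\le N+k|\omega|,\qquad N_+\ge\tilde N-\frac{\lambda k}{\sqrt b\,N}. \tag{C.1}$$

**Step 1: Large steps.** If $U\ge1$, then $\eta M\ge\sqrt M\ge16$, and (C.1) gives $\tilde N\ge k|\omega|/3$. On $\{|\omega|\ge6\lambda/N\}$ we obtain $N_+\ge k|\omega|/6$, and hence
$$V_+\le VU^{-1/4}(6/|\omega|)^{1/2}.$$
The density bound gives $\mathbb E_t|\omega|^{-1/2}\le C$. The complementary event has probability at most $C\lambda/N\le3C\lambda V$, and $V_+\le1$ always. This proves (4.9).

Fix $U_0\ge1$ with $C_1U_0^{-1/4}\le\frac14$, and require $C_1\lambda_1\le\frac14$. Then (4.8) holds for $U\ge U_0$, with any $c_1\le\frac12$.

**Step 2: The remaining steps.** Let $U\le U_0$. By (C.1) and $N\ge\frac12$,
$$N_+^2\ge\tilde N^2-\frac{2\lambda k}{\sqrt b}-4\lambda k^2|\omega| .$$
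We use the elementary inequalities
$$\frac{\eta^2M}4-2\eta\ge\frac{\eta^2M}8-\frac8M,\qquad\frac{2\lambda k}{\sqrt b}\le\lambda^2k^2+\frac1b,\qquad4\lambda|\omega|\le\frac{\omega^2}{16}+64\lambda^2 .$$
They give
$$\frac{N_+^2+Q}{N^2+Q}\ge1+\frac{U\omega^2}{16}-65\lambda^2U-\frac1{bQ}-\frac{8\omega^2}M .$$
Require $65\lambda_1^2U_0\le\frac14$. Outside the event $\{\omega^2>M/64\}$, which has probability at most $64/M$, the three subtracted terms total at most $\frac12$. The function $r\mapsto r^{-1/4}$ is decreasing and 1-Lipschitz on $[\frac12,\infty)$. As $V,V_+\le1$, it follows that
$$\mathbb E_tV_+\le V\Big(\mathbb E_t\big(1+U\omega^2/16\big)^{-1/4}+65\lambda^2U\Big)+\frac1{bQ}+\frac{72}M .$$
The density bound gives $\mathbb P(|\omega|\ge\frac16)\ge\frac12$. So the expectation on the right is at most $1-c_2\min(U,1)$ for an absolute $c_2\in(0,1]$. Finally, require $65\lambda_1^2U_0\le c_2/2$. Since $U\le U_0\min(U,1)$, this proves (4.8) with $c_1=c_2/2$. □
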